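# Coded Caching with Offline Users: A Gap of 3/2 When There Are at Least as Many Files as Active Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hotplug coded caching, a server with $N$ files fills the caches of $K$ users before learning which $K'$ of them will be active. Ma and Tuninetti determined the optimal worst-case load to within a factor of about two, using a converse for the system without offline users. This paper proves a stronger converse, valid for arbitrary placement and delivery, including nonlinear ones. When $N\ge K'$, it determines the optimal load to within a factor of $3/2$, for every cache size and every $K$. When $9\le N<K'$, the factor is at most $3/2+1/(\sqrt N-1)$. The case $K=K'$ is included, so in these regimes the result also improves the published gap for classical coded caching.

## I. Introduction

Maddah-Ali and Niesen (MAN) [1] showed that caches let one broadcast serve several different requests at once. Their scheme, with the delivery of Yu, Maddah-Ali and Avestimehr (YMA) [2], is optimal under uncoded placement [2], [3]. Without that restriction, the optimal load is in general known only up to a constant factor. The factor was 12 in [1], 4 in [4], and 2.315 in [5]. The best published value we know is 2.00884, which drops to 2 when the number of files is at least quadratic in the number of users [6].

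Ma and Tuninetti [7] introduced the hotplug model, in which some users are offline during delivery. They found the exact tradeoff in several regimes. Elsewhere they obtained the gap of [6] for a baseline scheme [7, Theorem 2, Item 7]. Better schemes followed [8]–[10], and Tuninetti [11] recently embedded the YMA scheme for the active users in the hotplug model. The converse these works use for unrestricted placement is still the classical one. In large systems with small caches it is about half of the achievable load.

*Contributions.* We improve the converse and, with it, the gap.

1. For memory size $M\ge2$, every scheme has load at least
$$\frac{N-M}{\tfrac32M+N/\min\{N,K'\}}.$$
2. For $N\ge K'$ and all $M$, the MAN load of $K'$ users is within a factor of $3/2$ of the optimal hotplug load.
3. For $9\le N<K'$ and all $M$, the gap is at most $3/2+1/(\sqrt N-1)$.

The proof builds on two ideas from [6]: removing users one at a time (Lemma 2 there), and using shifted demands in which some users request a common file (Theorem 4 there). Our contribution is to apply the second idea after *each* removal, for any ratio of files to users, and to combine the resulting inequalities by an induction. The schemes we compare against are known.

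*Paper Outline.* Section II gives the model and the known results we use. Section III states the new results. Section IV explains the argument on a small system, Section V gives numerical values, and Section VI concludes. The proofs are in the appendices.

## II. Problem Formulation and Known Results

### A. Notation Convention

- We write $[b]=\{1,\dots,b\}$.
- We write $F_{[\ell]}=(F_1,\dots,F_\ell)$ and $F_{>\ell}=(F_{\ell+1},\dots,F_N)$. Caches and signals are abbreviated in the same way.
- Entropies are normalized by the file size.

### B. Problem Formulation

A $(K,K',N)$ hotplug system has $N$ independent files of $B$ uniform bits and $K\ge K'$ users.

*Placement Phase.* User $k$ stores $Z_k$, an arbitrary function of the files, of at most $MB$ bits, where $M\in[0,N]$.

*Delivery Phase.* A set $\mathcal I$ of $K'$ users becomes active, with demands $\mathbf d=(d_k:k\in\mathcal I)$. The server broadcasts a function $X$ of $(\mathcal I,\mathbf d)$ and the files, of at most $RB$ bits. Given $(\mathcal I,\mathbf d)$, each $k\in\mathcal I$ must recover $F_{d_k}$ from $(Z_k,X)$ without error.

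*Performance.* The optimal load $R^\star(M)$ is the least worst-case $R$ as $B\to\infty$. Throughout,
$$r:=\min\{N,K'\}.$$

### C. Known Results

Let $R^{\rm MAN}_u(M)$ be the MAN load for $u$ users. It is the piecewise linear function through the points $\big(Nt/u,\,(u-t)/(t+1)\big)$, $t=0,\dots,u$. For $t=uM/N\in[m-1,m]$ and $m\in[u]$,
$$R^{\rm MAN}_u(M)=\frac{(u+1)(2m-t)}{m(m+1)}-1. \tag{1}$$

**Lemma 1 (Achievability).** For every $(K,K',N)$ hotplug system,
$$R^\star(M)\le R^{\rm ach}(M):=\min\Big\{R^{\rm MAN}_{K'}(M),\ \frac{N}{M+1}\Big\}.$$

The first term is due to [11]. The second exchanges the roles of caches and signals, an idea from demand-private caching (see [12]). Appendix D gives short proofs of both.

Classical converses apply to any fixed active set. We use the cut-set bound $R^\star\ge1-M/N$ [1] and the following result.

**Lemma 2 ([6, Theorem 2]).** For all $s\in[r]$ and $\alpha\in[0,1]$, there is an $\ell\in[s]$ such that
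$$R^\star(M)\ge s-1+\alpha-\frac{s(s-1)-\ell(\ell-1)+2\alpha s}{2(N-\ell+1)}\,M .$$

## III. Main Results

### A. Converse

**Theorem 1 (Converse).** For every $(K,K',N)$ hotplug system and every $M\in[2,N]$,
$$R^\star(M)\ \ge\ \frac{N-M}{\tfrac32M+N/r}. \tag{2}$$

The proof is in Appendices B and C. When $N/r\ll M\ll N$, the bound (2) is about $2N/(3M)$. In that regime Lemma 2 gives about $N/(2M)$, and the achievable load is about $N/M$.

### B. Optimality Guarantees

**Theorem 2 (Optimality Guarantees).** For every $(K,K',N)$ hotplug system and every $M\in[0,N]$, the following hold.

1. $R^\star(M)\ge\frac23R^{\rm MAN}_r(M)$.
2. If $N\ge K'$, then
$$R^\star(M)\le R^{\rm MAN}_{K'}(M)\le\tfrac32R^\star(M).$$
3. If $N<K'$, then $R^{\rm ach}(M)\le\frac32R^\star(M)+1$. If also $N\ge9$, then
$$R^{\rm ach}(M)\le\Big(\frac32+\frac1{\sqrt N-1}\Big)R^\star(M).$$

The proof is in Appendix A.

*Comparisons.* The guarantees concern the schemes of Lemma 1, not the baseline scheme of [7]. For $N<K'$ and $N\le8$, we claim no improvement of the multiplicative gap 2.00884.

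*Cost of offline users.* It is open whether $R^\star$ depends on $K$ [8], [10], [11]. For $N\ge K'$, Item 2 shows that offline users increase the optimal load by a factor of at most $3/2$, however many there are.

## IV. The Argument for $K'=5$, $N=4$

Assume that the scheme is symmetric in users and files (Appendix B). Let $X_1$ and $X_2$ serve the demands $(1,2,3,4,4)$ and $(4,1,2,3,4)$. Define
$$f(\ell,i)=H(F_\ell\mid X_{[i]},F_{>\ell}),\qquad \Phi(i)=\sum_{\ell=1}^3f(\ell,i)=H(F_{[3]}\mid X_{[i]},F_4).$$
A cache must supply whatever the signals leave unknown about the files its user decodes. With $z(\ell)=H(Z_1\mid F_{>\ell})$, the five users give
$$z(1)\ge f(1,1),\qquad z(2)\ge f(2,1)+f(1,2),\qquad z(3)\ge f(3,1)+f(2,2),$$
$$H(Z_4\mid X_1,F_4)\ge f(3,2),\qquad H(Z_5\mid X_{[2]},F_4)\ge0 .$$
The right-hand sides add up to $\Phi(1)+\Phi(2)$.

Let $w=H(F_4\mid Z_1)$ and $e=H(F_{[3]}\mid Z_1,F_4)$. For $s=1,2$, user $3+s$ decodes $F_4$ from each of the first $s$ signals. Each of these signals therefore has entropy at most $R-w$ given $(Z_{3+s},F_4)$, and
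$$H(Z_{3+s}\mid X_{[s]},F_4)\le\Phi(s)-e+s(R-w).$$
The terms $\Phi(s)$ cancel when we add, leaving
$$z(1)+z(2)+z(3)+3(R-w)\ge2e .$$

The general proof repeats this after conditioning on one cache, then on two, and so on.

*Origin of the constant.* This paragraph is only motivation. After $j$ users are removed, let $e_j$ be the remaining library entropy and $x_j$ the remaining load. Let $Q_j$ be twice the area under the conditional entropy profile defined in Appendix B. The inequality above becomes roughly $Q_{j-1}-Q_j\ge e_j^2/x_j$. Convexity of the profile gives $x_{j-1}-x_j\ge e_j^2/Q_j$. So the product $Q_jx_j$ drops by about $2e_j^2$ at each step. Since $e_j\gtrsim N-jM$, this suggests $N^2R=Q_0x_0\gtrsim2N^3/(3M)$.

## V. Numerical Evaluations

The table holds for every $K\ge K'$. At $M=N/s$ with $s\in[r]$, Lemma 2 gives at most $(s-1)/2$ [6, Remark 6].

| $(K',N,M)$ | $R^{\rm ach}$ | Lemma 2, at most | Theorem 1 | $R^{\rm ach}$ / Theorem 1 |
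|---|---|---|---|---|
| $(100,100,10)$ | 8.18 | 4.5 | 5.63 | 1.45 |
| $(1000,1000,40)$ | 23.41 | 12 | 15.74 | 1.49 |
| $(1000,400,20)$ | 18.63 | 9.5 | 12.26 | 1.52 |

## VI. Conclusion

With at least as many files as active users, the optimal hotplug load is now determined to within a factor of $3/2$, with no restriction on the codes. With fewer files than active users, our factor tends to $3/2$ as $N$ grows. We do not know whether $3/2$ holds for all parameters. The exact tradeoff and its dependence on $K$ remain open.

## Appendix A: Proof of Theorem 2

We first note that, for all $u$ and all $M>0$,
$$\frac{u-t}{t+1}\le R^{\rm MAN}_u(M)\le\frac{N-M}{M},\qquad t=\frac{uM}{N}. \tag{3}$$
The left inequality follows from convexity of $(u-t)/(t+1)$. The right one follows from (1), since $t(2m-t)\le m^2$ and $(u+1)m\le u(m+1)$.

### A. Item 1

Let $t=rM/N\in[m-1,m]$ with $m\in[r]$.

*Case $m=r$, or $M\ge2N/3$.* By (1) or (3), respectively, $R_r^{\rm MAN}\le\frac32(1-M/N)$. The cut-set bound gives the claim.

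*Case $m\in\{1,2\}$ and $m<r$.* Suppose that $\sigma\in(0,r]$ and $S>0$ satisfy
$$\Delta:=2Sr-(\sigma+\tfrac12)^2-(S-\tfrac12)^2\ge0 .$$
Apply Lemma 2 with $s-1+\alpha=\sigma$, and put $v=\ell-1$. The numerator there equals
$$\sigma(\sigma+1)+\alpha(1-\alpha)-v^2-v\le(\sigma+\tfrac12)^2-v^2-v\le2S(r-v)-(v-S+\tfrac12)^2 .$$
Since $(r-v)/(N-v)\le r/N$, we obtain $R^\star\ge\sigma-St$.

- For $m=1$, take $\sigma=2r/3$ and $S=(r+1)/3$. Then $36\Delta=4r^2+4r-10\ge0$, as $r\ge2$.
- For $m=2$, take $\sigma=(4r-2)/9$ and $S=(r+1)/9$. Then $324\Delta=4r^2+20r-74\ge0$, as $r\ge3$.

In both cases $\sigma-St=\frac23R^{\rm MAN}_r$ by (1).

*Case $m\ge3$ and $M<2N/3$.* Here $M\ge t\ge2$ and $r+1\le4(r-t)$. By (1),
$$R_r^{\rm MAN}=\frac{r-t+(r+1)\varepsilon}{t+1},\qquad \varepsilon=\frac{(t-m+1)(m-t)}{m(m+1)}\le\frac1{12(t+1)} .$$
Hence
$$R_r^{\rm MAN}\le\frac{r-t}{t+1}\Big(1+\frac1{3(t+1)}\Big)\le\frac{r-t}{t+2/3}.$$
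The last expression is $3/2$ times the right-hand side of (2).

### B. Items 2 and 3

Item 2 follows from Item 1 and Lemma 1.

For Item 3 we have $r=N$. Item 1 and (3) give
$$R^\star\ge\frac23\cdot\frac{N-M}{M+1}, \tag{4}$$
and therefore $R^{\rm ach}\le N/(M+1)\le\frac32R^\star+1$.

Now let $N\ge9$ and $M_0=\sqrt N-1\ge2$. At $M=N$ both loads are zero, so assume $M<N$.

- If $M\ge M_0$, then (2) and (3) give $R^{\rm ach}/R^\star\le\frac32+\frac1M\le\frac32+\frac1{M_0}$.
- If $2\le M\le M_0$, then (2) gives $R^{\rm ach}/R^\star\le\frac{3M/2+1}{M+1}\cdot\frac N{N-M}$. This increases with $M$. At $M_0$ it is at most $\frac32+\frac1{M_0}$, because $N=(M_0+1)^2$ and $N-M_0\ge M_0(M_0+1)$.
- If $M<2$, then (4) gives $R^{\rm ach}/R^\star\le\frac32+\frac3{N-2}\le\frac32+\frac1{M_0}$, because $N\ge3\sqrt N$. ∎

## Appendix B: Proof of Theorem 1: One Level

### A. The Entropy Profile

Fix a scheme with memory $M$ and load $R$, and an active set containing users $1,\dots,r$. Active users outside $[r]$ make arbitrary demands.

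Run $r!\,N!$ independent copies of the scheme, one for each relabeling of these $r$ users and the files [13]. This preserves $M$ and $R$. It makes all joint entropies of files and caches invariant under such relabelings.

For $0\le j\le r$ and $0\le\ell\le N$, define
$$E_j(\ell)=H(F_{[\ell]}\mid Z_{[j]},F_{>\ell}),$$
and interpolate linearly between integers. The slopes $H(F_\ell\mid Z_{[j]},F_{>\ell})$ lie in $[0,1]$. By symmetry they are nondecreasing in $\ell$. So $E_j$ is convex, with $E_j(0)=0$. Put
$$e_j=E_j(N-j),\qquad Q_j=2\int_0^{N-j}E_j,$$
$$w_j=E_j(N-j+1)-e_j\quad(j\ge1),\qquad x_j=R-\sum_{i=1}^jw_i .$$
In particular, $(e_0,Q_0,x_0)=(N,N^2,R)$.

Let $C_j=(Z_{[j]},F_{>N-j})$. Suppose that each user $i\le j$ requests file $N-i+1$, and let $X$ be the signal. Decodability gives
$$H(X\mid C_{i-1})\ge H(X,F_{N-i+1}\mid C_{i-1},Z_i)=w_i+H(X\mid C_i),\qquad i\le j.$$
Adding these inequalities yields
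$$0\le H(X\mid C_j)\le x_j. \tag{5}$$
By symmetry, any user in $\{j,\dots,r\}$ may take the place of user $j$ in (5).

From now on fix $j\in[r]$. Write $n=N-j$ and $a=r-j\le n$. Write $e,Q,w,x$ for the quantities at level $j$, and $e^-,Q^-,x^-$ for those at level $j-1$. Then
$$x^-=x+w,\qquad e^--M\le e+w, \tag{6}$$
$$e\le nw,\qquad e^2\le Qw,\qquad Q\le ne,\qquad Q^-\ge(e^-)^2. \tag{7}$$
The inequality in (6) follows from $H(Z_j)\le M$. The first three inequalities in (7) hold because $E_j$ is convex, nonnegative, and has slope at most $w$ on $[0,n]$. The last holds because $E_{j-1}$ has slope at most 1.

### B. The Staircase Inequality

**Lemma 3.** Let $n\ge1$, let $p\ge2$ be an integer, and set $g=\frac{n+p}{a+2}$ and $\hat g=g+\frac1{4g}$. Then
$$Q^-\ge Q+e^-+2pe+p^2w-p(p-1)x^--\hat g\,(e+pw). \tag{8}$$

*Proof.* **Demands.** Put $q=p-1$. Since $g\ge1$, we can divide $\{0,\dots,n+q\}$ into $a+2$ consecutive blocks of lengths $\lceil g\rceil$ or $\lfloor g\rfloor$, with the longer blocks first. Let $\Lambda$ be the set of the $a+1$ nonzero left endpoints. Assign the users $j,\dots,r$ bijectively to $\Lambda$.

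Define signals $X_1,\dots,X_q$ as follows.

- Each user $k<j$ always requests file $N-k+1$.
- In $X_i$, the user assigned to $\lambda$ requests file $\lambda-i+1$ if this index lies in $[n]$. Otherwise it requests file $n+1$.

Let $C=(Z_{[j-1]},F_{>n})$. By (5), $H(X_i\mid C)\le x^-$. Define
$$f(\ell,i)=H(F_\ell\mid C,X_{[i]},F_{>\ell}),\qquad \Phi(i)=H(F_{[n]}\mid C,X_{[i]})=\sum_{\ell=1}^nf(\ell,i).$$
Note that $\Phi(0)=E_{j-1}(n)$.

Let $D(\lambda)$ be the sum of $f(\ell,i)$ over all $\ell\in[n]$ and $i\in[q]$ with $\ell+i-1=\lambda$. Define the slack
$$S(\lambda)=\begin{cases}E_{j-1}(\lambda)-D(\lambda),&0\le\lambda\le n,\\ \Phi(s)+sx^--D(\lambda),&\lambda=n+s,\ 1\le s\le q.\end{cases}$$
Since $\sum_\lambda D(\lambda)=\sum_{i=1}^q\Phi(i)$, we have
$$2\sum_{\lambda=0}^{n+q}S(\lambda)=2\sum_{\ell=1}^nE_{j-1}(\ell)+p(p-1)x^-=Q^--e^-+p(p-1)x^- . \tag{9}$$

**The slack is nondecreasing.** For $i\ge2$, the term $f(\ell,i)$ of $D(\lambda)$ is at most the term $f(\ell,i-1)$ of $D(\lambda-1)$. A term with $i=1$ occurs only when $\lambda\le n$, and it satisfies $f(\lambda,1)\le E_{j-1}(\lambda)-E_{j-1}(\lambda-1)$. Finally, $\Phi(s-1)-\Phi(s)\le H(X_s\mid C)\le x^-$. Together these give $S(\lambda)\ge S(\lambda-1)$.

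**The slack at a left endpoint.** Let $\bar E$ equal $E_j$ on $[0,n]$, and put $\bar E(n+s)=e+sw$ for $s\ge0$. This function is convex. We claim that
$$S(\lambda)\ge\bar E(\lambda)\qquad\text{for }\lambda\in\Lambda\cup\{0\}. \tag{10}$$
This is clear for $\lambda=0$. Otherwise, let $Z$ be the cache of the user assigned to $\lambda$. For each term of $D(\lambda)$, that user decodes $F_\ell$ from $(Z,X_i)$. Hence
$$f(\ell,i)=I(Z;F_\ell\mid C,X_{[i]},F_{>\ell}).$$
As $i$ increases, each conditioning contains the previous conditioning and the previous file. So the chain rule applies.

If $\lambda\le n$, it gives
$$D(\lambda)\le H(Z\mid C,F_{>\lambda})=E_{j-1}(\lambda)-E_j(\lambda),$$
which is (10).

If $\lambda=n+s$, all terms have $i>s$, so
$$D(\lambda)\le H(Z\mid C,X_{[s]})=\Phi(s)-H(F_{[n]}\mid C,Z,X_{[s]}).$$
This user requests file $n+1$ in $X_1,\dots,X_s$. By (5), $H(X_i\mid C,Z)\le x$ for $i\le s$. Therefore $H(F_{[n]}\mid C,Z,X_{[s]})\ge e-sx$, and
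$$S(\lambda)\ge sx^-+e-sx=e+sw.$$
This proves (10).

**Summation.** Let block $b$ have left endpoint $\lambda_b$ and length $g_b$. Let $h_b$ be the mean slope of $\bar E$ on $[\lambda_b,\lambda_b+g_b]$. By monotonicity of $S$, (10) and convexity, twice the sum of $S$ over this block is at least
$$2g_b\bar E(\lambda_b)\ge2\int_{\lambda_b}^{\lambda_b+g_b}\bar E-g_b^2h_b .$$
The $g_b$ are nonincreasing and the $h_b$ are nondecreasing. Chebyshev's sum inequality with weights $g_b$ gives
$$\sum_bg_b^2h_b\le\frac{\sum_bg_b^2}{\sum_bg_b}\sum_bg_bh_b\le\hat g\,(e+pw).$$
Here we used that the lengths have mean $g$ and variance at most $1/4$, and that $\sum_bg_bh_b=\bar E(n+p)$. Since $2\int_0^{n+p}\bar E=Q+2pe+p^2w$, substituting in (9) proves (8). ∎

## Appendix C: Proof of Theorem 1: The Induction

**Lemma 4.** Let $M\ge2$ and $0\le j\le r-1$. If $e_j\ge3M/2$, then
$$\frac{3M}{2}\cdot\frac{Q_jx_j}{e_j^2}+\frac{N-j}{r-j}\,x_j\ \ge\ e_j-M. \tag{11}$$

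For $M\le2N/3$, the case $j=0$ of (11) is exactly (2). For $M>2N/3$, the cut-set bound gives $R\ge(N-M)/N\ge(N-M)/(3M/2)$, which implies (2). So Lemma 4 proves Theorem 1.

*Proof of Lemma 4.* We prove (11) at level $j-1$ for $j=r,r-1,\dots,1$, in this order. We keep the notation of Appendix B. Suppose that $e^-\ge3M/2$ and that (11) fails at level $j-1$. Put
$$V=e^--M,\qquad\kappa=\frac VM\ge\frac12,\qquad\beta=\frac{n+1}{a+1}\ge1,$$
$$\psi=\frac{x^-}V,\qquad y=\beta\psi,\qquad\bar y=1-y .$$
Failure of (11) means that $\frac{3M}2\,Q^-x^-/(e^-)^2<\bar yV$. Equivalently,
$$\frac32\cdot\frac{Q^-x^-}{V^2}<\bar y\Big(\kappa+2+\frac1\kappa\Big). \tag{12}$$
Since $Q^-\ge(e^-)^2$ and $M\ge2$, the first form gives $3\psi<\bar y$. As $\psi\le y$, we have
$$3\psi<\bar y,\qquad\psi<\tfrac14 . \tag{13}$$
By (6) and (7), $\beta x^-<V\le e+w\le(n+1)w$. Thus $x^-<(a+1)w$, that is,
$$0\le x<aw. \tag{14}$$
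This is impossible when $a=0$, which settles the case $j=r$. From now on $a\ge1$ and $w>0$, and Lemma 4 is known at level $j$.

### A. Normalization

Consider the conditions
$$(V-u)^2\le Qu\qquad\text{and}\qquad V-u\le nu .$$
We have $w\le x^-<V/4$, so $0<V-w\le e$ by (6). By (7), both conditions hold at $u=w$. They fail for $u$ near zero.

Let $w_*$ be the least $u\in(0,w]$ that satisfies both. At least one of them is an equality at $w_*$. Define
$$\nu=\frac V{w_*}-1\le n,\qquad U=\frac{x^-}{w_*}=\psi(\nu+1)\ge1 .$$
Then $Q\ge\nu^2w_*$. We also claim that
$$\frac{Qx}{e^2}\le U-1. \tag{15}$$
Since $V>4x^-$, both $\frac{x^--u}{V-u}$ and $\frac{x^--u}{(V-u)^2}$ are nonincreasing for $u\in[0,w]$. Recall that $x=x^--w$ and $e\ge V-w$. If the first condition is tight, then
$$\frac{Qx}{e^2}\le Q\,\frac{x^--w_*}{(V-w_*)^2}=U-1.$$
If the second is tight, then $Q\le ne$ gives
$$\frac{Qx}{e^2}\le\frac{nx}{e}\le n\,\frac{x^--w_*}{V-w_*}=U-1.$$
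This proves (15).

### B. Choice of the Staircase

Let
$$\tau=\frac{\beta}{\nu+1+\beta},\qquad p_*=\frac12+\frac{\nu+1/2}{U-\bar y},$$
and let $p$ be an integer nearest to $p_*$. By (13),
$$p_*\ge\frac12+\frac{\nu+1/2}{U}\ge\frac1\psi=\beta+\frac{\bar y}\psi>\beta+3 .$$
Hence $p>\beta+5/2$ and $p\ge4$.

The parameter $g$ of Lemma 3 can be written as
$$g=\beta+\frac{p-1-\beta}{a+2}.$$
Since $a\ge1$ and $p-1-\beta>3/2$, we get $1\le g<p-2$. Therefore $\hat g<p-7/4$.

Also, $(a+1)\beta=n+1\ge\nu+1$ gives $\frac1{a+2}\le\tau$, and so $g\le\tau(\nu+p)$. The function $g+\frac1{4g}$ is increasing for $g\ge1$. Hence
$$\hat g\,(\nu+p)\le\tau(\nu+p)^2+\frac1{4\tau}. \tag{16}$$

The terms of (8) that contain $e$ or $w$ add up to
$$(2p-\hat g)(e+w)+\big[(p-1)(p-1-\hat g)-1\big]w .$$
Both coefficients are positive. We may therefore replace $e+w$ by $V$ and $w$ by $w_*$. In other words, we replace $(e,w)$ by $(\nu w_*,w_*)$. Using $Q\ge\nu^2w_*$, $e^-\ge V$ and (16), we obtain
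$$\frac{Q^-}{w_*}\ge\nu+1+\frac U4-\frac1{4\tau}+\Big[(1-\tau)(\nu+p)^2-U\big(p-\tfrac12\big)^2\Big].$$

The bracket is a concave quadratic in $p$ with leading coefficient $-(U-1+\tau)$. Since $\frac{U-1+\tau}{1-\tau}=U-\bar y$, its maximum is attained at $p_*$ and equals
$$\frac{U(\nu+1/2)^2}{U-\bar y}\ge\frac{U\nu(\nu+1)}{U-\bar y}+\frac14 .$$
Rounding $p_*$ to $p$ loses at most $(U-1+\tau)/4\le U/4$. Moreover, $\frac1{4\tau}\le\frac14+\frac{\nu+1}4$. Thus
$$\frac{Q^-}{w_*}\ge(\nu+1)\Big[\frac{U\nu}{U-\bar y}+\frac34\Big].$$

Multiply by $U/(\nu+1)^2$ and use $\psi\nu=U-\psi$:
$$\frac{Q^-x^-}{V^2}\ge\frac{U(U-\psi)}{U-\bar y}+\frac{3\psi}4=U+\bar y+\frac{\bar y(\bar y-\psi)}{U-\bar y}-\frac\psi4 .$$
By (13), $\bar y-\psi\ge2\bar y/3$. Therefore
$$\frac32\cdot\frac{Q^-x^-}{V^2}\ \ge\ L:=\frac{3U}2+\frac{3\bar y}2+\frac{\bar y^2}{U-\bar y}-\frac{3\psi}8 . \tag{17}$$

### C. Contradiction

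We show that $L\ge\bar y(\kappa+2+1/\kappa)$. Together with (17), this contradicts (12).

*Case $\frac12\le\kappa\le2$.* Here $\kappa+2+1/\kappa\le9/2$. By (13) and the inequality of arithmetic and geometric means,
$$L\ge(U-\bar y)+\frac{\bar y^2}{U-\bar y}+3\bar y-\frac{\bar y}8\ge\frac{39}8\,\bar y>\frac92\,\bar y .$$

*Case $\kappa>2$.* Now $e\ge V-w>3V/4>3M/2$, so (11) holds at level $j$. Combined with (15), it gives
$$\frac{e-(n/a)x}{M}\le m:=\frac{3U-1}2 .$$
By (14),
$$\beta x^--\frac na\,x-w=\frac{(n-a)(aw-x)}{a(a+1)}\ge0 .$$
Consequently,
$$\bar yV=V-\beta x^-\le e+w-\beta x^-\le e-\frac na\,x .$$
So $\bar y\le\bar y\kappa\le m$. The function $v\mapsto v+\bar y^2/v$ is increasing for $v\ge\bar y$. Hence
$$\bar y\Big(\kappa+2+\frac1\kappa\Big)\le m+2\bar y+\frac{\bar y^2}m .$$
Finally, since $y\ge\psi$ and $m\ge U$,
$$L-\Big(m+2\bar y+\frac{\bar y^2}m\Big)=\frac y2-\frac{3\psi}8+\bar y^2\Big(\frac1{U-\bar y}-\frac1m\Big)\ge0 .$$
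Both cases contradict (12), which proves Lemma 4. ∎

## Appendix D: Proof of Lemma 1

*The load $R^{\rm MAN}_{K'}$.* The result is from [11]. We phrase it with exterior powers, as is done for storage codes in [14].

Over a large enough field $\mathbb F$ of characteristic two, choose $v_1,\dots,v_K\in\mathbb F^{K'}$ such that any $K'$ of them are independent. For $t\in[K']$, regard each file as a linear functional on $\bigwedge^t\mathbb F^{K'}$. User $k$ stores the restriction of every file to $v_k\wedge\bigwedge^{t-1}\mathbb F^{K'}$. This takes memory $Nt/K'$.

For any active set, the wedge products of $t$ active vectors form a basis. Those containing $v_k$ span the subspace of user $k$. In this basis the active users hold exactly the MAN placement, so the MAN delivery has load $(K'-t)/(t+1)$. The point $t=0$ is trivial, and memory sharing gives the intermediate points.

*The load $N/(M+1)$.* Consider a MAN scheme with parameter $t\ge1$ and $T$ virtual users, including one for each pair $(\mathcal I,\mathbf d)$.

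Real user $k$ stores the MAN *signal* for a virtual demand in which $(\mathcal I,\mathbf d)$ requests $F_{d_k}$ whenever $k\in\mathcal I$. This takes memory $(T-t)/(t+1)\le T/t-1$. When $(\mathcal I,\mathbf d)$ occurs, the server broadcasts the *cache* of that virtual user, which has size $Nt/T$. Each active user then decodes as the virtual user would.

Since $T$ can be enlarged freely, $T/t-1$ can approach any $M\ge0$ from below or equal it. ∎

## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, 2014.

[2] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "The exact rate-memory tradeoff for caching with uncoded prefetching," *IEEE Trans. Inf. Theory*, 2018.

[3] K. Wan, D. Tuninetti, and P. Piantanida, "An index coding approach to caching with uncoded cache placement," *IEEE Trans. Inf. Theory*, 2020.

[4] H. Ghasemi and A. Ramamoorthy, "Improved lower bounds for coded caching," *IEEE Trans. Inf. Theory*, 2017.

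[5] C.-Y. Wang, S. Saeedi Bidokhti, and M. Wigger, "Improved converses and gap results for coded caching," *IEEE Trans. Inf. Theory*, 2018.

[6] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," *IEEE Trans. Inf. Theory*, 2019; arXiv:1702.04563.

[7] Y. Ma and D. Tuninetti, "On coded caching systems with offline users," arXiv:2202.01299, 2022.

[8] Y. Ma and D. Tuninetti, "On coded caching systems with offline users, with and without demand privacy against colluding users," arXiv:2401.06894, 2024.

[9] C. Rajput and B. S. Rajan, "Improved hotplug caching schemes using PDAs and t-designs," arXiv:2311.02856, 2023.

[10] D. Tuninetti, "Hotplug coded caching: Uncoded versus row-wise coded placements," arXiv:2611.03045, 2026.

[11] D. Tuninetti, "Hotplug coded caching: Embedding the YMA and interference elimination schemes via Reed–Muller codes," arXiv:2611.05772, 2026.

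[12] Q. Lu, N. Liu, W. Kang, and C. Li, "Demand private coded caching: Small cache size," arXiv:2504.18242, 2025.

[13] C. Tian, "Symmetry, outer bounds, and code constructions: A computer-aided investigation on the fundamental limits of caching," *Entropy*, 2018.

[14] I. Duursma, X. Li, and H.-P. Wang, "Multilinear algebra for distributed storage," arXiv:2006.08911, 2020.
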